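\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title{Zero-Order Sharpness-Aware Minimization Converges at Fixed Radii\\ below the Sharp Threshold $\rho=\epsilon^2/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ZOSA optimizer of Fu et al.\ performs sharpness-aware minimization (SAM) from loss values. It divides its ascent and descent steps by the standard deviation of $m$ perturbed losses. Its convergence theorem assumes a smooth loss with bounded gradients, and it leaves two error terms, due to the SAM parameter $\rho$ and the probe scale $\epsilon$, that no number of iterations or queries reduces. We remove both terms and both assumptions for a Gaussian version of ZOSA of the same cost, measuring stationarity on the Gaussian-smoothed loss. If $\rho<\epsilon^2/\sqrt2$ and the perturbed losses have bounded variance, the smallest squared gradient among $T$ iterates has expectation $O(\sqrt{(1+d/m)/T})+m^{-1+o(1)}$. The last term does not depend on the dimension $d$. Both the constant $1/\sqrt2$ and the exponent $-1$ are optimal. For smooth losses evaluated exactly, a constant $m$ gives the optimal number of forward passes. For convex losses we also prove a version of ZOSA's Hessian-trace guarantee with no error term in $\rho$.
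\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods train a model from forward passes alone. SAM \citep{foret} looks for flat minima by evaluating the descent direction after a short ascent step. ZOSA \citep{fu} combines the two, and normalizes each step by the spread of the losses it has just observed.

The main result for ZOSA is Theorem~4.3 of \citet{fu}. It considers an $\cL$-smooth loss $L$ with gradients bounded by $G$, initial gap $\Delta$, and perturbed losses of variance at most $\sigma^2$. It states that
\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\E\|\nabla L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}
+\sqrt{\frac{4d\cL\Delta(\sigma^2+\epsilon^2G^2)}{m\eta T}}
+\frac{2\rho\cL}{\epsilon}+O(\epsilon^2d\cL),
\end{equation}
and that the Hessian trace of a random iterate is within $O(\rho/\epsilon+\epsilon\sqrt d)$ of its least value among minimizers. The last two terms of \eqref{eq:source} remain as $m,T\to\infty$. The first of them looks unavoidable. ZOSA is designed to imitate normalized SAM with radius $\rho/\epsilon$, and normalized SAM has an error floor at every fixed radius \citep{si,adly}.

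However, the spread of Gaussian probes measures more than the gradient. It also bounds every higher derivative of the smoothed loss $L_\epsilon(\theta)=\E L(\theta+\epsilon u)$, $u\sim\mathcal N(0,I_d)$. Dividing by it therefore shortens the ascent step whenever a long step could reverse the gradient. This leads to the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{Convergence at fixed radii.} For $\rho<\epsilon^2/\sqrt2$, Gaussian ZOSA drives $\nabla L_\epsilon$ to zero as $m,T\to\infty$ (Theorem~\ref{thm:main}). The condition involves no constant of the loss, which may be discontinuous and may have heavy-tailed mini-batch noise. The number of probes needed for a given accuracy does not depend on $d$.
\item \textbf{Matching lower bounds.} For every $\rho>\epsilon^2/\sqrt2$, convergence fails on a smooth one-dimensional loss, however large $m$ is. Below the threshold, an error of order $1/m$ is unavoidable (Theorem~\ref{thm:lower}).
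\item \textbf{Smooth and convex losses.} With exact smooth losses, the method is query-optimal for a constant $m$ (Corollary~\ref{cor:smooth}). On convex losses the trace error is $O(\epsilon\sqrt d)$ in the limit (Corollary~\ref{cor:flat}).
\end{itemize}
These results concern Algorithm~\ref{alg}, which differs from ZOSA in four details. Some change is necessary, because \eqref{eq:source} fails for the original mini-batch update (Section~\ref{sec:motivation}).

\section{Related Works}

Gaussian smoothing and its unbiased gradient estimators are classical \citep{ghadimi,nesterov}. Plain ZO-SGD has no error floor on $L_\epsilon$ for that reason. The ascent step and the normalization each destroy this unbiasedness, and our analysis concerns their combined effect.

\textbf{Normalization by the loss spread.} This device appears in random search \citep{mania} and in FZOO \citep{dang}, on which ZOSA is built. \citet{yeluo} analyze it under a generalized smoothness condition, using the spread as a proxy for the gradient norm. \citet{tan} study a group-normalized two-point estimator on a smoothed objective. \citet{dailey} compute the signal and noise of standardized evolution strategies on linear and quadratic landscapes. These analyses do not include an ascent step.

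\textbf{Error floors of SAM.} \citet{si} show that normalized SAM with a constant radius need not approach stationarity, and \citet{adly} give tight floors for a family of normalizations. Unnormalized SAM has no floor if its ascent coefficient is small compared with $1/\cL$ \citep{andriushchenko,adly}. The reason is that the ascent step then changes the gradient by only a fraction of its norm. We use the same relative-error principle. What is new is that the loss spread enforces it without any smoothness constant, and that it survives sampling with $m\ll d$.

\textbf{Flat minima.} \citet{ahn} study local minimization of the Hessian trace. \citet{zhang} prove that two-point ZO descent finds minimizers of nearly least trace on convex losses, and \citet{bruno} study the same regularization for ZO Langevin dynamics. Our passage from $L_\epsilon$ to the trace follows \citet{zhang}.

\section{Methodology}\label{sec:method}

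We fix notation in Section~\ref{sec:prelim}, explain the algorithm in Section~\ref{sec:motivation}, and state the properties of its search direction in Section~\ref{sec:props}.

\begin{algorithm}[t]
\caption{Gaussian ZOSA}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_1\in\R^d$, SAM parameter $\rho\ge0$, probe scale $\epsilon>0$, learning rate $\eta>0$, integer $m\ge2$ with $m>\rho^2/\epsilon^4$
\Function{Probe}{$y,s$}
\State Draw independent $u_1,\dots,u_m\sim\mathcal N(0,I_d)$ and independent mini-batches $\cB_1,\dots,\cB_m$
\State $l_i=L(y+su_i;\cB_i)$, \quad $\bar l=\frac1m\sum_il_i$, \quad $\hat\sigma^2=\frac1m\sum_i(l_i-\bar l)^2$
\State \Return $\frac1{m\hat\sigma}\sum_i(l_i-\bar l)u_i$ \quad (or $0$ if $\hat\sigma=0$)
\EndFunction
\For{$t=1,\dots,T$}
\State $D_t=\textsc{Probe}(\theta_t,\epsilon)$ \Comment{ascent direction}
\State $D_t'=\textsc{Probe}\big(\theta_t+\frac\rho\epsilon D_t,\ \epsilon\sqrt{1-\rho^2/(\epsilon^4m)}\big)$ \Comment{descent direction}
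\State $\theta_{t+1}=\theta_t-\frac\eta\epsilon D_t'$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries}\label{sec:prelim}

The mini-batch loss $L(\theta;\cB)$ is jointly measurable and has mean $L(\theta)$. Throughout, $u\sim\mathcal N(0,I_d)$ is independent of $\cB$, and $\E L(y+\epsilon u;\cB)^2<\infty$ for all $y$. For $0<s\le\epsilon$, the function $L_s(y)=\E L(y+su)$ is smooth. Differentiating the Gaussian density and applying Cauchy--Schwarz gives, for $k\ge1$ and unit vectors $e_1,\dots,e_k$,
\begin{equation}\label{eq:deriv}
|\partial_{e_1}\cdots\partial_{e_k}L_s(y)|\le\sqrt{k!}\,s^{-k}\sqrt{\Var L(y+su;\cB)}.
\end{equation}
If $L$ is $C^2$ with bounded Hessian, the heat equation shows that $L_\epsilon$ is the loss plus a trace penalty:
\begin{equation}\label{eq:heat}
L_\epsilon(\theta)=L(\theta)+\frac12\int_0^{\epsilon^2}\E\Tr\nabla^2L(\theta+\sqrt v\,u)\,dv.
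\end{equation}

We call $\sigma>0$ a \emph{spread bound at $\theta$} if
\[
\Var L(y+su;\cB)\le\sigma^2\qquad\text{whenever }\|y-\theta\|\le4\epsilon\sqrt d\text{ and }\epsilon/\sqrt2\le s\le\epsilon .
\]
The letter $C$ denotes absolute constants. With a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{eq:params}
b=\frac\rho{\epsilon^2},\qquad\chi=1-\sqrt2\,b,\qquad\omega=\frac{\exp(C_0\sqrt{\log m})}{\chi^2\sqrt m}.
\end{equation}
Thus $\rho<\epsilon^2/\sqrt2$ means $\chi>0$, and $\omega=m^{-1/2+o(1)}$ for fixed $\chi$.

\subsection{Motivation of Gaussian ZOSA}\label{sec:motivation}

Write $\hat g=\frac1{m\epsilon}\sum_i(l_i-\bar l)u_i$. The two steps of Algorithm~\ref{alg} are then $\rho\hat g/\hat\sigma$ and $-\eta\hat g/\hat\sigma$, as in ZOSA. An iteration takes $2m$ forward passes and keeps no optimizer state. Apart from using $m$ in place of $m-1$ in $\hat\sigma^2$, there are four changes.
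\begin{enumerate}[leftmargin=*]
\item The directions are Gaussian instead of Rademacher. This gives \eqref{eq:deriv}.
\item The losses are centered at $\bar l$ instead of at the unperturbed loss. The ascent step then combines the $u_i$ with a coefficient vector of fixed length $\rho/(\epsilon\sqrt m)$.
\item The second probe is slightly narrower. The variance removed from it equals the variance that the random ascent step adds.
\item Each forward pass has its own mini-batch. This makes no difference for exact losses.
\end{enumerate}

The last change addresses a known bias of normalized stochastic gradients \citep{hazan}, which here contradicts \eqref{eq:source}. Let $d=1$ and take two equally likely mini-batches. In one problem their losses are $2\sin\theta$ and $4\cos\theta$. In another they are $4\sin\theta$ and $2\cos\theta$. Consider the update stated in Theorem~4.3 of \citet{fu}, with one mini-batch per iteration and a zero step when the spread is zero. It is unchanged when a mini-batch loss is multiplied by a positive constant, so the iterates have the same law in both problems. The two squared population gradients sum to
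\[
(\cos\theta-2\sin\theta)^2+(2\cos\theta-\sin\theta)^2=5-4\sin2\theta\ge1.
\]
Hence the left side of \eqref{eq:source} is at least $1/2$ for one of the problems. The right side is arbitrarily small for a fixed base rate $\eta$, $\rho=\epsilon^2/2$, small $\epsilon$ and large $T$.

\subsection{Understanding the Search Direction}\label{sec:props}

The first property describes the limit $m=\infty$ and explains the threshold. For a unit vector $e$ and $\lambda\in\R^d$, let
\[
k_{e,\lambda}(u)=\ip{e}{u-\lambda}\exp\big(\ip\lambda u-\|\lambda\|^2/2\big).
\]
For $l=L(\theta+\epsilon u;\cB)$, a change of measure gives $\E[l\,k_{e,\lambda}(u)]=\epsilon\ip e{\nabla L_\epsilon(\theta+\epsilon\lambda)}$.

\begin{property}[Relative error of the ascent step]\label{prop:rel}
Let $l$ be any random variable defined jointly with $u$, with variance $S^2\in(0,\infty)$. Let $g=\E[lu]$, $0\le\beta\le1/\sqrt2$ and $\lambda=\beta g/S$. Then for every unit vector $e$,
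\[
\big|\E[l\,k_{e,\lambda}(u)]-\ip eg\big|\le\sqrt2\,\beta\,\|g\|.
\]
\end{property}

So when $m=\infty$, the ascent step changes $\nabla L_\epsilon$ by at most the fraction $\sqrt2\,b$ of its norm. The proof is in Appendix~\ref{app:rel}.

For $m\ll d$ the sampled ascent step is far from this limit, since its length is of order $b\epsilon\sqrt{d/m}$. We treat its noise as part of the smoothing. Take $\epsilon=1$, fix a unit vector $e$, and let $U=[u_1,\dots,u_m]\in\R^{d\times m}$. Define
\begin{equation}\label{eq:Phi}
h_v(y)=\ip e{\nabla L_{\sqrt v}(y)},\qquad\Phi_y(c)=h_{1-\|c\|^2}(y+Uc)\quad(c\in\R^m,\ \|c\|<1).
\end{equation}

\begin{property}[Dimension-free stability]\label{prop:stable}
Suppose that $\Var L(y+u)\le\sigma^2$ and that $m$ exceeds an absolute constant. With probability at least $1-m^{-8}$,
\[
\max_{i\le m}\ \sup_{\|c\|\le m^{-1/2}}\big(|\partial_i\Phi_y(c)|+|\partial_i^2\Phi_y(c)|\big)\le\sigma\exp(C\sqrt{\log m}).
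\]
\end{property}

The bound is uniform in $c$, so it applies to coefficients computed from the observed losses. It is proved in Appendix~\ref{app:stable}. In Appendix~\ref{app:descent} we combine the two properties to obtain the following.

\begin{property}[Descent with finitely many probes]\label{prop:descent}
Let $\chi>0$, let $\sigma$ be a spread bound at $\theta$, and put $g=\nabla L_\epsilon(\theta)$. Let $D'$ be the descent direction that Algorithm~\ref{alg} computes at $\theta$. If $\epsilon\|g\|\ge\omega\sigma$, then
\[
\E\ip g{D'}\ge\frac{\chi\,\epsilon\,\|g\|^2}{32\,\sigma}.
\]
\end{property}

\section{Analysis}\label{sec:analysis}

\subsection{Convergence Analysis of Gaussian ZOSA}

\begin{assumption}[Finite gap]\label{ass:gap}
$L_\epsilon(\theta_1)-\inf L_\epsilon\le\Delta$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}[Bounded variance of the perturbed losses]\label{ass:var}
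For some $\sigma>0$, we have $\Var L(y+su;\cB)\le\sigma^2$ for all $y\in\R^d$ and $s\in[\epsilon/\sqrt2,\epsilon]$.
\end{assumption}

Assumption~\ref{ass:var} is the Gaussian counterpart of the variance hypothesis behind \eqref{eq:source}. It holds for every bounded loss, including the $0$--$1$ loss. If $L$ is $G$-Lipschitz and $\Var_\cB L(y;\cB)\le\sigma_0^2$, it holds with $\sigma^2=\sigma_0^2+\epsilon^2G^2$ by the Gaussian Poincar\'e inequality.

Let $\cL_\epsilon>0$ be a Lipschitz constant of $\nabla L_\epsilon$. By \eqref{eq:deriv} we can always take $\cL_\epsilon=\sqrt2\sigma/\epsilon^2$. If $\nabla L$ is $\cL$-Lipschitz, we can also take $\cL_\epsilon=\cL$.

\begin{theorem}[Convergence at fixed radii]\label{thm:main}
Let Assumptions~\ref{ass:gap} and~\ref{ass:var} hold, and let $0\le\rho<\epsilon^2/\sqrt2$. For all $d,T\ge1$, $m\ge2$ and $\eta>0$, Algorithm~\ref{alg} satisfies
\begin{align}
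\frac1T\sum_{t=1}^T\E\|\nabla L_\epsilon(\theta_t)\|^2&\le R_T+\frac{64\,\omega}{\chi}\,\frac{\sigma^2}{\epsilon^2},\label{eq:avg}\\
\E\min_{t\le T}\|\nabla L_\epsilon(\theta_t)\|^2&\le R_T+\omega^2\,\frac{\sigma^2}{\epsilon^2},\label{eq:min}
\end{align}
where $\chi$ and $\omega$ are given by \eqref{eq:params} and
\[
R_T=\frac{32\sigma}\chi\Big(\frac\Delta{\eta T}+\frac{3\eta\cL_\epsilon(1+d/m)}{2\epsilon^2}\Big).
\]
In particular,
\begin{equation}\label{eq:eta}
\eta=\epsilon\sqrt{\frac{2\Delta}{3\cL_\epsilon(1+d/m)T}}\qquad\text{gives}\qquad
R_T\le\frac{80\,\sigma}{\chi\,\epsilon}\sqrt{\frac{\cL_\epsilon\Delta(1+d/m)}T}.
\end{equation}
\end{theorem}

\textbf{Remarks.} With \eqref{eq:eta}, every term tends to zero as $m,T\to\infty$ while $\rho$ and $\epsilon$ stay fixed. For example, $m\ge T^{0.51}$ makes the whole bound \eqref{eq:min} of order $1/\sqrt T$. For fixed $\chi$, reaching $\alpha^2$ in \eqref{eq:min} needs only $m=(\sigma/(\epsilon\alpha))^{2+o(1)}$ probes, whatever the dimension.

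If $\nabla L$ is $\cL$-Lipschitz, then $\|\nabla L\|^2\le2\|\nabla L_\epsilon\|^2+2\cL^2\epsilon^2d$. Thus \eqref{eq:avg} also bounds the left side of \eqref{eq:source}. The only term that persists is the distance between the two objectives, which by \eqref{eq:heat} is the gradient of the trace penalty. The proof is in Appendix~\ref{app:main}.

For exact smooth losses, $m$ need not grow and no global variance bound is needed.

\begin{corollary}[Exact smooth losses]\label{cor:smooth}
Let $L(\cdot;\cB)=L$ have an $\cL$-Lipschitz gradient, and let Assumption~\ref{ass:gap} hold. Suppose that $\chi>0$ and $\omega\le1/7$, which holds once $m$ exceeds a constant depending only on $\chi$. With $\eta$ as in \eqref{eq:eta} and $\cL_\epsilon=\cL$,
\[
\Big(\frac1T\sum_{t=1}^T\E\|\nabla L(\theta_t)\|\Big)^2\le\frac C{\chi^2}\Big(\frac{\cL\Delta(1+d/m)}T+\cL^2\epsilon^2d\Big).
\]
\end{corollary}

Here one can take $\Delta=L(\theta_1)-\inf L+\cL\epsilon^2d/2$. With fixed $\chi$, constant $m$ and small $\epsilon$, expected gradient norm $\alpha\le\sqrt{\cL\Delta}$ costs $O(d\cL\Delta/\alpha^2)$ forward passes. This matches the exact-value lower bound of \citet{xia} in the high-dimensional regime where that bound applies. The proof is in Appendix~\ref{app:smooth}.

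\subsection{Optimality of the Threshold and of the Sampling Error}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=\epsilon=1$. Use learning rates $\eta_T>0$ with $\eta_T\log T\to0$, for instance those of \eqref{eq:eta}. Put
\[
\mathcal E=\liminf_{T\to\infty}\E\min_{t\le T}|L_\epsilon'(\theta_t)|^2 .
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $\rho>1/\sqrt2$ there are a compactly supported $C^\infty$ loss, evaluated exactly, a point $\theta_1$, and $c_\rho>0$ such that $\mathcal E\ge c_\rho$ for all sufficiently large $m$.
\item For each $\rho\in[0,1/\sqrt2)$ there is $c_\rho>0$ with the following property. For every sufficiently large $m$, some mini-batch loss and initial point satisfy Assumptions~\ref{ass:gap} and~\ref{ass:var} with $\Delta=3$ and $\sigma^2=2$, and have $\mathcal E\ge c_\rho/m$.
\end{enumerate}
\end{theorem}

\textbf{Remark.} By rescaling, part (a) applies whenever $\rho>\epsilon^2/\sqrt2$. Part (b) shows that the last term of \eqref{eq:min} is optimal up to a factor $m^{o(1)}$. The proof is in Appendix~\ref{app:lower}.

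\subsection{Flatness Analysis}

The trace assertion of \citet{fu} does not depend on $T$. At $T=1$ it would bound the trace at an arbitrary initial point, so it cannot hold as stated. The following version does hold.

\begin{corollary}[Flat minima of convex losses]\label{cor:flat}
In the setting of Theorem~\ref{thm:main}, let $L$ be convex and $C^2$, with bounded Hessian and a nonempty compact set $\Theta^*$ of minimizers. Suppose that $\Tr\nabla^2L$ is $\Lambda$-Lipschitz. Choose $\eta$ by \eqref{eq:eta}, and let $\bar\theta$ be uniform on $\theta_1,\dots,\theta_T$. Then
\[
\limsup_{m,T\to\infty}\E\Tr\nabla^2L(\bar\theta)\le\min_{\theta^*\in\Theta^*}\Tr\nabla^2L(\theta^*)+\tfrac43\Lambda\epsilon\sqrt d .
\]
\end{corollary}

The proof is in Appendix~\ref{app:flat}.

\section{Conclusion}

Normalizing by the loss spread lets zero-order SAM converge on the smoothed loss at fixed radii, with no smoothness assumption. This holds for $\rho<\epsilon^2/\sqrt2$ and fails for $\rho>\epsilon^2/\sqrt2$. The price of using $m$ probes is $m^{-1+o(1)}$ in every dimension.

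The case $\rho=\epsilon^2/\sqrt2$ remains open, as does the optimal dependence on $m$ in the averaged bound \eqref{eq:avg}. Our constant $C_0$ is large, so the bounds are not informative for the values $m\in\{4,8\}$ used in prompt tuning. We make no claim about Rademacher directions or about global flatness on nonconvex losses.

\appendix

\section{Additional Material for Section~\ref{sec:method}}

Besides Bernstein's inequality and binomial tail bounds, we use three standard results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Hermite expansions} \citep{janson}. Let $f$ be in the $k$-th Wiener chaos of a standard Gaussian vector $u$, that is, in the span of the Hermite polynomials of degree $k$. Then $\E f(tz+\sqrt{1-t^2}\,u)=t^kf(z)$ for $|t|\le1$. Also $\E\|\nabla f\|^2=k\|f\|_2^2$, and $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.
\item \emph{Gaussian matrices} \citep{davidson}. The operator norm of $U$ has mean at most $\sqrt d+\sqrt m$ and variance at most $1$. It exceeds $\sqrt d+2\sqrt m$ with probability at most $\exp(-m/2)$.
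\item \emph{Self-normalized martingales} \citep[Theorem~2.1]{bercu}. Let $\zeta_1,\dots,\zeta_m$ be square-integrable martingale differences, and put $Q=\sum_j(\zeta_j^2+\E[\zeta_j^2\mid\mathcal F_{j-1}])$. For $x,y>0$, we have $\Prob(|\sum_j\zeta_j|\ge x,\ Q\le y)\le2\exp(-x^2/(2y))$.
\end{enumerate}
Every output of \textsc{Probe} has the form $D=Uc$ with $\|c\|\le m^{-1/2}$. So for a fixed unit vector $e$, Cauchy--Schwarz and (F2) give
\begin{equation}\label{eq:D}
\ip eD^2\le\frac1m\sum_i\ip e{u_i}^2,\qquad\E\ip eD^2\le1,\qquad\E\|D\|^2\le3(1+d/m).
\end{equation}

\subsection{Proof of Property~\ref{prop:rel}}\label{app:rel}

Write $k=k_{e,\lambda}(u)$. Shifting the Gaussian measure gives
\[
\E k=0,\qquad\E[ku]=e,\qquad\E k^2=(1+\ip e\lambda^2)\exp(\|\lambda\|^2).
\]
Hence $k-\ip eu$ is orthogonal to all affine functions of $u$, and its second moment is at most $\exp(2\|\lambda\|^2)-1$. The variable $l-\E l-\ip gu$ has second moment $S^2(1-x)$, where $x=\|g\|^2/S^2\in[0,1]$. Since $\|\lambda\|^2=\beta^2x$,
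\[
\big(\E[lk]-\ip eg\big)^2=\Big(\E\big[(l-\E l-\ip gu)(k-\ip eu)\big]\Big)^2\le S^2(1-x)\big(\exp(2\beta^2x)-1\big).
\]
By convexity and $2\beta^2\le1$, we have $\exp(2\beta^2x)-1\le2\beta^2(\exp(x)-1)$. Also $(1-x)(\exp(x)-1)\le x$. The right side is therefore at most $2\beta^2S^2x=2\beta^2\|g\|^2$. \qed

\subsection{Proof of Property~\ref{prop:stable}}\label{app:stable}

Expand $L(y+\cdot)=\sum_kf_k$ in Wiener chaoses, and put $\varphi_k=\partial_ef_{k+1}$. By (F1), $\varphi_k$ lies in the $k$-th chaos and $\|\varphi_k\|_2\le\sqrt{k+1}\,\sigma$.

For $0<v<2$, the map $f\mapsto\partial_e\E f(z+\sqrt v\,u)$ is a bounded functional on $L^2(\mathcal N(0,I_d))$ that depends smoothly on $(z,v)$. We may therefore apply it term by term. By (F1),
\[
\Phi_y(c)=\sum_{k\ge0}P_k(c),\qquad P_k(c)=\|c\|^k\varphi_k(Uc/\|c\|).
\]
All monomials of $\varphi_k$ have degree of the same parity as $k$. So $P_k$ is a homogeneous polynomial of degree $k$ in $c$, and $P_k(c)=\ip{X_k}{c^{\otimes k}}$ for a random symmetric tensor $X_k$ over $\R^m$. Its entries lie in the $k$-th chaos of $U$.

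For unit $c,c'$, the standard Gaussian vectors $Uc$ and $Uc'$ have correlation $\ip c{c'}$. By (F1) and homogeneity,
\[
\E[P_k(c)P_k(c')]=\|\varphi_k\|_2^2\,\ip c{c'}^k\qquad\text{for all }c,c'.
\]
The tensors $c^{\otimes k}$ span the space of symmetric $k$-tensors, whose dimension is $N_k=\binom{m+k-1}k$. Hence the second-moment operator of $X_k$ is $\|\varphi_k\|_2^2$ times the identity on that space. The dimension $d$ no longer appears.

Fix $i\le m$ and $j\in\{1,2\}$. For $k\ge j$, let $Y_k$ be $X_k$ with $j$ of its indices set to $i$. Expand $Y_k$ in an orthonormal basis of symmetric $(k-j)$-tensors. Each coordinate has second moment at most $\|\varphi_k\|_2^2$, because symmetrization does not increase norms. Let $q=\sqrt{\log m}\ge2$. By (F1) and Minkowski's inequality,
\[
(\E\|Y_k\|^q)^{1/q}\le q^{k/2}\sqrt{(k+1)N_{k-j}}\ \sigma .
\]
Moreover $|\partial_i^jP_k(c)|\le k^j\|Y_k\|\,\|c\|^{k-j}$. Substituting $n=k-j$ and using Cauchy--Schwarz,
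\begin{align*}
\Big\|\sum_k\sup_{\|c\|\le m^{-1/2}}|\partial_i^jP_k(c)|\Big\|_q
&\le\sigma q\sum_{n\ge0}(n+3)^{5/2}(q/m)^{n/2}\sqrt{N_n}\\
&\le C\sigma q\Big(\sum_{n\ge0}(2q/m)^nN_n\Big)^{1/2}
=C\sigma q\,(1-2q/m)^{-m/2}.
\end{align*}
For $m\ge4q$ this is at most $C\sigma q\exp(2q)$. In particular, the differentiated series converge uniformly almost surely, which justifies termwise differentiation. By Markov's inequality, the supremum exceeds $\exp(10q)$ times this bound with probability at most $\exp(-10q^2)=m^{-10}$. A union bound over $i$ and $j$ finishes the proof. \qed

\subsection{Proof of Property~\ref{prop:descent}}\label{app:descent}

Rescale so that $\epsilon=1$, and put $e=g/\|g\|$, $q=\sqrt{\log m}$ and $\vartheta=1/(\chi\sqrt m)$. We write $A\preccurlyeq B$ if $A\le\exp(Cq)B$ for an absolute constant $C$ that does not depend on $C_0$. The hypothesis says that
\[
\chi\|g\|\ge\exp(C_0q)\,\sigma\vartheta .
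\]
We choose $C_0$ last, so that each quantity shown below to be $\preccurlyeq\sigma\vartheta$ is at most $\chi\|g\|/100$.

By \eqref{eq:deriv}, $\|g\|\le\sigma$. The hypothesis thus forces $\omega\le1$. It follows that $\chi^2\sqrt m\ge1$ and $m\ge\exp(4C_0^2)$, so $m$ is as large as we need. An event is called \emph{likely} if it fails with probability $O(m^{-3})$.

\textbf{Step 1: separating the tails.}
Let $l=L(\theta+u;\cB)$ and $p=1200\log m/(\chi^2m)$. Then $1/m\le p\le1/8$ and $\sqrt p\preccurlyeq\vartheta$. Choose quantiles $A_-\le A_+$ with
\[
\Prob(l<A_-)\le p\le\Prob(l\le A_-),\qquad\Prob(l>A_+)\le p\le\Prob(l\ge A_+).
\]
Let $\tilde l$ be $l$ clipped to $[A_-,A_+]$, and let $r=l-\tilde l$. Clipping is used only in the analysis.

Both $\tilde l$ and $r$ are $1$-Lipschitz functions of $l$. So neither has larger variance than $l$, in the population or in a sample. Since $\Prob(r\ne0)\le2p\le1/2$, we have $(\E r)^2\le\frac12\E r^2$, and hence $\E r^2\le2\sigma^2$.

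For a unit vector $e'$ and $\|\lambda\|\le1$, H\"older's inequality gives $\|k_{e',\lambda}\|_q\le(1+\sqrt{2q})\exp(q)$. A second application, with $p^{-1/q}\le m^{1/q}=\exp(q)$, gives
\begin{equation}\label{eq:tail}
|\E[r\,k_{e',\lambda}]|\le\|r\|_2\,\|k_{e',\lambda}\|_q\,(2p)^{1/2-1/q}\preccurlyeq\sigma\vartheta .
\end{equation}
Let $\tilde g=\E[\tilde lu]$ and $S^2=\Var\tilde l$. Taking $\lambda=0$ in \eqref{eq:tail} shows that $\|g-\tilde g\|\preccurlyeq\sigma\vartheta$. In particular $S\ge\|\tilde g\|>0$.

Put $\xi=(\tilde l-\E\tilde l)/S$. It has mean $0$ and variance $1$. Each of its two extreme values has probability at least $p$, so $\xi^2\le1/p$.

Let $\beta_*=(1-\chi/2)/\sqrt2$ and $\lambda_\beta=\beta\tilde g/S$, so that $\|\lambda_\beta\|\le\beta$. Apply Property~\ref{prop:rel} to $\tilde l$ and \eqref{eq:tail} to $r$. For every $\beta\in[0,\beta_*]$ we obtain
\begin{equation}\label{eq:pop}
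h_1(\theta+\lambda_\beta)\ge\ip e{\tilde g}-(1-\chi/2)\|\tilde g\|-|\E[r\,k_{e,\lambda_\beta}]|\ge0.45\,\chi\|g\|.
\end{equation}

\textbf{Step 2: the coefficients of the ascent step.}
Let $(u_i,l_i,\xi_i,r_i)$ be the samples of the first probe, and let a bar denote a sample mean. By Bernstein's inequality and a binomial tail bound, it is likely that
\begin{equation}\label{eq:emp}
|\bar\xi|\le\frac{\chi\sqrt p}{10},\qquad\big|\overline{\xi^2}-1\big|\le\frac\chi{10},\qquad\#\{i:r_i\ne0\}\le4mp .
\end{equation}
Indeed, the first two exponents are at least $mp\chi^2/300=4\log m$, and the third is at least $2mp/3$.

On this event $\hat\sigma^2\ge S^2(1-\chi/8)>0$. Since $\sqrt2b=1-\chi$, the number $\hat\beta=bS/\hat\sigma$ lies in $[0,\beta_*]$. The ascent step is $Uc$, where
\[
c_i=\frac{b(l_i-\bar l)}{m\hat\sigma},\qquad\|c\|^2=\frac{b^2}m .
\]
The second probe is therefore centered at $\theta+Uc$ and has variance exactly $1-\|c\|^2$.

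Round $\hat\beta$ down to a multiple $\beta$ of $1/m$, and define $c^\beta_i=\beta\xi_i/m$. By \eqref{eq:emp}, $\|c^\beta\|^2\le1/m$. At most half of the $r_i$ are nonzero, so $\overline{r^2}\le2\hat\sigma^2$ as in Step~1. Cauchy--Schwarz then gives $\overline{|r|}\le\sqrt{8p}\,\hat\sigma$. Since $l_i-\bar l=S(\xi_i-\bar\xi)+r_i-\bar r$,
\[
\|c-c^\beta\|_1\le\frac{2b\,\overline{|r|}}{\hat\sigma}+\hat\beta|\bar\xi|+\frac{\overline{|\xi|}}m\le C\sqrt p\preccurlyeq\vartheta .
\]
By Property~\ref{prop:stable}, it is thus likely that
\begin{equation}\label{eq:swap}
|\Phi_\theta(c)-\Phi_\theta(c^\beta)|\preccurlyeq\sigma\vartheta .
\end{equation}

\textbf{Step 3: replacing the samples by their means.}
We use a replacement argument in the style of Lindeberg. Fix a deterministic multiple $\beta\in[0,\beta_*]$ of $1/m$ and write $\lambda=\lambda_\beta$. Then $\E[c_j^\beta u_j]=\lambda/m$. Let $c^{(j)}$ agree with $c^\beta$ in its first $j$ coordinates and be zero elsewhere. For every outcome, $\|c^{(j)}\|^2\le1/(2mp)\le1/2$. Define
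\[
y_j=\theta+(1-j/m)\lambda,\qquad V_j=\Phi_{y_j}(c^{(j)}).
\]
Then $V_0=h_1(\theta+\lambda)$ and $V_m=\Phi_\theta(c^\beta)$.

Put $z_j=y_j+Uc^{(j-1)}$ and $v_j=1-\|c^{(j-1)}\|^2$. Let $w_j=\nabla h_{v_j}(z_j)$ if $\|z_j-\theta\|\le4\sqrt d$, and let $w_j=0$ otherwise. The vector $w_j$ depends only on the first $j-1$ samples, and $\|w_j\|\le C\sigma$ by \eqref{eq:deriv}.

There are at most $m$ values of $\beta$. By a union bound, the following statements are likely to hold together with \eqref{eq:emp}, for all $\beta$ and $j$ at once.
\begin{itemize}[leftmargin=*]
\item The bound of Property~\ref{prop:stable} holds at the deterministic point $y_j$.
\item $\|U\|\le\sqrt d+2\sqrt m$. Then $\|Uc\|$ and $\|Uc^{(j)}\|$ are at most $3\sqrt d$, so the segment from $z_j$ to $z_j+\lambda/m$ stays within $4\sqrt d$ of $\theta$.
\item $|\ip{w_j}{u_j}|\le C\sigma\sqrt{\log m}$.
\end{itemize}
At $c^{(j-1)}$, the derivative of $\|c\|^2$ in coordinate $j$ is zero. Hence $\partial_j\Phi_{y_j}(c^{(j-1)})=\ip{w_j}{u_j}$ on these events. Taylor's theorem, with Property~\ref{prop:stable} in the first line and \eqref{eq:deriv} in the second, gives
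\begin{align*}
\big|V_j-\Phi_{y_j}(c^{(j-1)})-c_j^\beta\ip{w_j}{u_j}\big|&\preccurlyeq\sigma(c_j^\beta)^2,\\
\big|V_{j-1}-\Phi_{y_j}(c^{(j-1)})-\ip{w_j}\lambda/m\big|&\le C\sigma/m^2 .
\end{align*}
Let $\zeta_j=\ip{w_j}{c_j^\beta u_j-\lambda/m}$. Subtracting and summing yields
\[
\Big|V_m-V_0-\sum_j\zeta_j\Big|\preccurlyeq\sigma/m .
\]

The $\zeta_j$ are martingale differences. For any standard normal variable $Z$, possibly dependent on $\xi$, the bound $\xi^2\le m$ gives
\[
\E[\xi^2Z^2]\le10\log m+m\,\E[Z^2;\,Z^2>10\log m]\le11\log m .
\]
So the conditional variances of the $\zeta_j$ sum to at most $C\sigma^2\log m/m$. On the events above, $\sum_j\zeta_j^2$ obeys a bound of the same form. By (F3) and a union bound, it is likely that $|\sum_j\zeta_j|\le C\sigma\log m/\sqrt m$ for all grid values $\beta$. Then $|V_m-V_0|\preccurlyeq\sigma\vartheta$ for all of them, including the random value from Step~2.

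Combining this with \eqref{eq:pop} and \eqref{eq:swap}, it is likely that
\begin{equation}\label{eq:first}
h_{1-b^2/m}(\theta+Uc)\ge0.4\,\chi\|g\|\qquad\text{and}\qquad\|Uc\|\le3\sqrt d .
\end{equation}

\textbf{Step 4: the second probe.}
Condition on a first probe that satisfies \eqref{eq:first}. Let $(u_i',l_i')$ be the samples of the second probe and $\hat\sigma'$ their standard deviation. Put $Y_i=l_i'-\E l_i'$ and $Z_i=\ip e{u_i'}$. Then $\E Y_i^2\le\sigma^2$ and
\[
\E[Y_iZ_i]=\sqrt{1-b^2/m}\ h_{1-b^2/m}(\theta+Uc)\ge\chi\|g\|/3 .
\]
Let $N=\overline{YZ}-\bar Y\bar Z$, so that $N=\hat\sigma'\ip e{D'}$. With $K=\sqrt{10\log m}$, it is likely that
\[
\max_i|Z_i|\le K,\qquad|\bar Z|\le K/\sqrt m,\qquad\hat\sigma'\le m^2\sigma,\qquad\#\{i:|Y_i|\le2\sigma\}\ge m/2 .
\]
The last condition implies $|\bar Y|\le2\sigma+\sqrt2\hat\sigma'$. Hence $\overline{Y^2}\le C(\sigma+\hat\sigma')^2$.

Consider the independent variables $Y_iZ_i\mathbf 1\{|Z_i|\le K\}$. By Cauchy--Schwarz, their mean is within $\sigma/m$ of $\E[Y_iZ_i]$. After centering, the quantity $Q$ in (F3) is at most $CmK^2(\sigma+\hat\sigma')^2$ on the event above. Apply (F3) on each of the $O(\log m)$ dyadic ranges of $\sigma+\hat\sigma'$. It follows that it is likely that
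\[
N\ge\frac{\chi\|g\|}3-C(\sigma+\hat\sigma')\frac{\log m}{\sqrt m}\ge\frac{\chi\|g\|}4-C\hat\sigma'\frac{\log m}{\sqrt m}.
\]
This excludes $\hat\sigma'=0$, which would give $N=0$. Dividing by $\hat\sigma'$,
\begin{equation}\label{eq:second}
\ip e{D'}\ge\frac{\chi\|g\|}{4\hat\sigma'}-\frac{C\log m}{\sqrt m}.
\end{equation}

Since $\E\hat\sigma'^2\le\sigma^2$, we have $\hat\sigma'\le2\sigma$ with conditional probability at least $3/4$. Now remove the conditioning. Inequality \eqref{eq:second} is likely, and with probability at least $1/2$ it holds together with $\hat\sigma'\le2\sigma$. By \eqref{eq:D} and Cauchy--Schwarz, the event on which it fails contributes at least $-O(m^{-3/2})$ to $\E\ip e{D'}$. Therefore
\[
\E\ip e{D'}\ge\frac{\chi\|g\|}{16\sigma}-\frac{C\log m}{\sqrt m}\ge\frac{\chi\|g\|}{32\sigma}.
\]
Multiplying by $\|g\|$ completes the proof. \qed

\section{Additional Material for Section~\ref{sec:analysis}}

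\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\gamma=\eta/\epsilon$, $\Gamma=\sigma/\epsilon$ and $g_t=\nabla L_\epsilon(\theta_t)$. Let $\E_t$ denote expectation given the history up to $\theta_t$. By \eqref{eq:deriv}, $\|g_t\|\le\Gamma$. Smoothness of $L_\epsilon$ and \eqref{eq:D} give
\begin{equation}\label{eq:step}
\E_tL_\epsilon(\theta_{t+1})\le L_\epsilon(\theta_t)-\gamma\,\E_t\ip{g_t}{D_t'}+\tfrac32\gamma^2\cL_\epsilon(1+d/m).
\end{equation}
If $\|g_t\|\ge\omega\Gamma$, Property~\ref{prop:descent} gives $\E_t\ip{g_t}{D_t'}\ge\chi\|g_t\|^2/(32\Gamma)$. Otherwise, by \eqref{eq:D},
\[
\E_t\ip{g_t}{D_t'}\ge-\|g_t\|\ge\frac{\chi\|g_t\|^2}{32\Gamma}-2\omega\Gamma .
\]
The last lower bound thus holds in both cases. Inserting it into \eqref{eq:step} and summing over $t\le T$ proves \eqref{eq:avg}.

For \eqref{eq:min}, let $\tau$ be the first $t$ with $\|g_t\|<\omega\Gamma$. The event $\{t<\tau\}$ is determined by $\theta_1,\dots,\theta_t$. Multiply \eqref{eq:step} by its indicator and sum. The loss differences telescope to at most $\Delta$, so
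\[
\E\sum_{t\le T,\ t<\tau}\|g_t\|^2\le TR_T .
\]
Whether or not $\tau\le T$, we have
\[
\min_{t\le T}\|g_t\|^2\le\omega^2\Gamma^2+\frac1T\sum_{t\le T,\ t<\tau}\|g_t\|^2 .
\]
This proves \eqref{eq:min}. Substituting the stated $\eta$ gives \eqref{eq:eta}, since $64\sqrt{3/2}<80$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

Let $a=\cL\epsilon\sqrt d$, so that $\|\nabla L_\epsilon-\nabla L\|\le a$ everywhere. For $\|y-\theta_t\|\le4\epsilon\sqrt d$ and $s\le\epsilon$, the Gaussian Poincar\'e inequality gives
\[
\sqrt{\Var L(y+su)}\le s\big(\E\|\nabla L(y+su)\|^2\big)^{1/2}\le\epsilon(\|g_t\|+6a).
\]
If $\|g_t\|\ge a$, then $7\epsilon\|g_t\|$ is a spread bound at $\theta_t$. Since $\omega\le1/7$, Property~\ref{prop:descent} gives $\E_t\ip{g_t}{D_t'}\ge\chi\|g_t\|/224$. If $\|g_t\|<a$, then \eqref{eq:D} gives $\E_t\ip{g_t}{D_t'}\ge\chi\|g_t\|/224-2a$. Summing \eqref{eq:step},
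\[
\frac1T\sum_{t=1}^T\E\|\nabla L(\theta_t)\|\le a+\frac{224}\chi\Big(\frac\Delta{\gamma T}+\frac32\gamma\cL(1+d/m)+2a\Big).
\]
Substitute $\gamma=\eta/\epsilon$ and square. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $d=\epsilon=1$ and $b=\rho$.

\textbf{A trapping criterion.}
We use a standard drift argument \citep{hajek}. Let $x_-\le\theta_1\le x_+$ and $w,a>0$. Suppose that
\begin{equation}\label{eq:trap}
\E[D'\mid\theta]\le-a\ \text{ on }[x_--w,x_-],\qquad\E[D'\mid\theta]\ge a\ \text{ on }[x_+,x_++w].
\end{equation}
We claim that $\theta_1,\dots,\theta_T$ all lie in $I=[x_--w,x_++w]$ with probability tending to $1$.

By \eqref{eq:D} and Jensen's inequality, $\E\exp(D'^2/4)\le\sqrt2$. So there is $\kappa\in(0,1]$ such that, on $[x_+,x_++w]$,
\[
\E[\exp(-\kappa D')\mid\theta]\le1-\kappa a+C\kappa^2\le1 .
\]
Let $\psi(\theta)=\exp(\kappa(\theta-x_+)/\eta)$. If $\theta_t\in[x_+,x_++w]$, then $\E_t\psi(\theta_{t+1})\le\psi(\theta_t)$. If $\theta_t\le x_+$, then $\E_t\psi(\theta_{t+1})\le C$. Hence the process $\psi(\theta_t)$, stopped on leaving $I$, has mean at most $1+CT$ at time $T$. An exit to the right therefore has probability at most $(1+CT)\exp(-\kappa w/\eta_T)$, which tends to $0$. The left side is symmetric. Consequently \eqref{eq:trap} implies $\mathcal E\ge\min_I|L_\epsilon'|^2$.

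\textbf{The drift for large $m$.}
Let $f$ be a bounded, continuous, nonconstant loss, evaluated exactly. Put $F(x)=\E f(x+u)$ and $S(x)^2=\Var f(x+u)>0$. The sample means that define \textsc{Probe} have variance $O(1/m)$, uniformly in the center and the radius. Together with continuity and \eqref{eq:D}, this shows that, uniformly on compact sets,
\begin{equation}\label{eq:limit}
\E[D'\mid\theta=x]\ \xrightarrow[m\to\infty]{}\ \Psi(x):=\frac{F'(y)}{S(y)},\qquad y=x+\frac{bF'(x)}{S(x)}.
\end{equation}

\textbf{Proof of (a).}
Since $b^2>1/2$, we can choose $x_-<x_+<0$ with $x_-^2+1/2<b^2$. Consider first the unbounded function
\[
f(x)=-x^2/2+A\exp(kx)\sin(Nx).
\]
As $N\to\infty$, Gaussian integrals containing an oscillating factor tend to zero, uniformly for $x$ in compact sets. Therefore
\[
F'(x)\to-x,\qquad S(x)^2\to S_\infty(x)^2:=x^2+\tfrac12+\tfrac12A^2\exp(2kx+2k^2).
\]
Choose $A$ so that the last term equals $b^2$ at $x_+$. At $x_-$ it then equals $b^2\exp(-2k(x_+-x_-))$. For large $k$ we thus have $S_\infty(x_-)<b<S_\infty(x_+)$.

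The numerator of $\Psi(x)$ tends to $-x(1-b/S_\infty(x))$. This is negative at $x_-$ and positive at $x_+$. So for small $w$ and large $N$,
\[
\Psi<0\text{ on }[x_--w,x_-],\qquad\Psi>0\text{ on }[x_+,x_++w],\qquad F'>0\text{ on }I .
\]
Now multiply $f$ by a smooth compactly supported cutoff, with values in $[0,1]$, that equals $1$ on a large interval. By dominated convergence, $F'$ and $S$ change arbitrarily little on compact sets, so the three strict inequalities persist. For this loss, \eqref{eq:limit} gives \eqref{eq:trap} for all large $m$. Hence $\mathcal E\ge\min_I(F')^2>0$.

\textbf{Proof of (b).}
Start with $f(x)=-\cos x$, for which $F'(x)=\exp(-1/2)\sin x$. By Property~\ref{prop:rel}, $\Psi$ has the sign of $F'$. By \eqref{eq:limit} there is $a\in(0,1]$, depending only on $b$, such that for large $m$ the mean of $D'$ is at least $2a$ on $[1/2,1]$ and at most $-2a$ on $[-1,-1/2]$.

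Put $p=a^2/(8m)$ and $\theta_1=0$, and define
\[
L(x;\cB)=\begin{cases}-\tfrac1{10}\sqrt p\,\cos x&\text{with probability }1-p,\\[2pt] p^{-1/2}\sin x&\text{with probability }p.\end{cases}
\]
Its second moment is at most $2$ and $|L|\le1.1$, so both assumptions hold.

\textsc{Probe} is invariant under positive scaling of the loss. An iteration therefore coincides with an iteration on $f$ unless one of its $2m$ mini-batches is of the second kind. This has probability at most $2mp=a^2/4$. By \eqref{eq:D} and Cauchy--Schwarz, the mean of $D'$ changes by at most $2\sqrt{a^2/4}=a$. Thus \eqref{eq:trap} holds with $I=[-1,1]$. On this interval,
\[
L_\epsilon'(x)=\exp(-1/2)\sqrt p\,\Big(\cos x+\frac{1-p}{10}\sin x\Big)\ge\frac{\sqrt p}4 .
\]
Hence $\mathcal E\ge a^2/(128m)$. \qed

\subsection{Proof of Corollary~\ref{cor:flat}}\label{app:flat}

By \eqref{eq:heat} and the Lipschitz condition on the trace,
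\[
\Big|L_\epsilon(\theta)-L(\theta)-\frac{\epsilon^2}2\Tr\nabla^2L(\theta)\Big|\le\frac{\Lambda\epsilon^3\sqrt d}3 .
\]
Let $\theta^*$ minimize the trace over $\Theta^*$. Convexity of $L_\epsilon$ gives $L_\epsilon(\theta)-L_\epsilon(\theta^*)\le\|\nabla L_\epsilon(\theta)\|\,\|\theta-\theta^*\|$. Since $L(\theta)\ge L(\theta^*)$, we obtain
\[
\Tr\nabla^2L(\theta)\le\Tr\nabla^2L(\theta^*)+\frac43\Lambda\epsilon\sqrt d+\frac2{\epsilon^2}\|\nabla L_\epsilon(\theta)\|\,\|\theta-\theta^*\| .
\]
A convex function with a nonempty compact set of minimizers grows at least linearly, and $L_\epsilon\ge L$ by Jensen's inequality. So $\|\nabla L_\epsilon\|$ is bounded away from zero outside some ball. By \eqref{eq:avg}, $\nabla L_\epsilon(\bar\theta)\to0$ in probability as $m,T\to\infty$. The last term above therefore tends to zero in probability at $\theta=\bar\theta$. The trace is bounded, so the claim follows by taking expectations. \qed

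\end{document}
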